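# Limits of pseudo-polynomial formulations and algorithms for parallel machine weighted tardiness

Claude

*Autonomous unpublished manuscript*

**Abstract** Exact algorithms for total weighted tardiness on $m$ identical machines rely on relaxations whose size is polynomial in the time horizon $T$. This paper studies how accurate such methods can be in the worst case. For every fixed $m\ge3$, we prove that linear formulations of size polynomial in $T$, with constraints that do not depend on the weights, have worst-case integrality gap at least $T^{\delta}$ for some $\delta>0$. Assuming the Exponential Time Hypothesis, the same holds for the approximation ratio of every pseudo-polynomial algorithm. In contrast, ratio $1+\varepsilon$ is attained with size and time $T^{O(m\log T/\varepsilon)}$. The algorithmic lower bound needs three machines: for $m=2$ we give a pseudo-polynomial algorithm with ratio $O(\log^6(TW))$, where $W$ is the largest weight.

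**Mathematics Subject Classification** 90B35 · 90C10 · 68Q17 · 68W25

## 1 Introduction

Consider $n$ jobs to be processed without preemption on $m$ identical parallel machines. Job $j$ has a processing time $p_j\ge1$, a due date $d_j\ge0$ and a weight $w_j\ge1$, all integral. If it completes at the integral time $C_j$, its tardiness is $T_j=\max\{0,C_j-d_j\}$ and its cost is $w_jT_j$. The problem $Pm||\sum w_jT_j$, where $m$ is fixed, asks for a schedule of minimum total cost $OPT$. Let $T=\sum_jp_j$ and $W=\max_jw_j$. We may assume that $d_j\le T$ for all $j$.

Successful exact methods work over the time-indexed formulation [6] or its extensions. Pessoa, Uchoa, Poggi de Aragão and Rodrigues [19] combined an arc-time-indexed formulation with dominance rules, fixing by reduced costs and Extended Capacity Cuts. On their instances with 100 jobs, this closed the root gap for one machine, but not for two or four machines. It is natural to ask whether a better formulation, or better cuts, could guarantee a good bound on parallel machines with pseudo-polynomial effort.

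For one machine the answer is positive. The problem is strongly NP-hard [15], but Cheung, Mestre, Shmoys and Verschae [5] showed that a time-indexed relaxation with knapsack-cover inequalities has gap at most 4. Quasi-polynomial approximation schemes are also known [1,2].

For $m\ge2$ it is NP-hard to decide whether $OPT=0$, so polynomial time approximations have been sought for shifted objectives [12,14] or with preemption and migration [17]. That obstacle says nothing about the methods used in practice, because for fixed $m$ the test $OPT=0$ takes pseudo-polynomial time [16]. The running time lower bounds in [4,11] concern exact solutions, and the formulation lower bounds in [20] concern the makespan. As far as we know, even a pseudo-polynomial approximation scheme for $Pm||\sum w_jT_j$ had not been excluded.

We obtain the following results.

- **Formulations.** For fixed $m\ge3$, weight-independent linear formulations of size $T^C$ have worst-case gap $T^{\Omega(1/C^2)}$. A constant gap requires size $T^{\Omega(\sqrt{\log T/\log\log T})}$. No complexity assumption is needed (Theorem 2).
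- **Algorithms.** For fixed $m\ge3$ and under the Exponential Time Hypothesis (ETH), the same bounds hold for the running time of any algorithm that approximates $OPT$ (Theorem 1). This covers weight-dependent preprocessing, variable fixing and cut separation.
- **Two machines.** For $m=2$ there is a pseudo-polynomial algorithm with ratio $O(\log^6(TW))$ (Theorem 3).

A simple network gives ratio $T^\delta$ with size $T^{O(m/\delta)}$, and ratio $1+\varepsilon$ with quasi-polynomial size (Proposition 1). So for $m\ge3$, under ETH, pseudo-polynomial time gives every fixed positive power of $T$ as a ratio but no ratio $T^{o(1)}$, while quasi-polynomial time gives any fixed accuracy.

The main new ingredients are the three-machine instance of Sect. 3 and the dynamic program of Sect. 5. We write $[k]=\{1,\dots,k\}$, and logarithms are in base 2.

## 2 Formulations and gaps

Fix $m$, the processing times and the due dates, and let $OPT(w)$ be the optimal cost for weights $w\in\mathbb R^n_+$. A *formulation* is a linear system in variables $\tau\in\mathbb R^n_+$ and any additional variables, such that $LP(w)=\min w\cdot\tau$ satisfies $LP(w)\le OPT(w)$ for all $w\ge0$. Its *size* is its number of inequalities. It has *gap* $\alpha$ if $OPT(w)\le\alpha\,LP(w)$ for all $w\ge0$.

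The time-indexed and arc-time-indexed relaxations are formulations in this sense, before any weight-dependent preprocessing. For $m=1$, size $O(nT^2)$ suffices for gap 4: the inequalities of [5] are implied by $T$ knapsack polytopes, each having a flow formulation of size $O(nT)$.

We use a classical fact. Suppose that every job is given a machine and a deadline. Sequencing by deadlines meets all of them if and only if, for each machine and each $t\ge0$, the jobs of that machine with deadline at most $t$ have total length at most $t$.

The next bound uses the standard device of rounding completion times to geometric grids.

**Proposition 1** *For $1<\alpha\le T$ there is an acyclic network with $T^{O(m\log T/\log\alpha)}$ arcs, independent of the weights, in which a shortest path gives a schedule of cost at most $\alpha\,OPT$. The network also gives a formulation with gap $\alpha$.*

*Proof* If $\alpha<3$, let $\beta=2$ and $r=1+\lceil2/(\alpha-1)\rceil$. Otherwise let $\beta=\lfloor\alpha-1\rfloor$ and $r=2$. Let $\mathcal D(d)$ consist of $d$ and, for $0\le\ell\le\lceil\log_\beta T\rceil$, the multiples of $\beta^\ell$ in $(d,d+r\beta^\ell]$. Then $|\mathcal D(d)|=O(\log T/\log\alpha)$.

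For $d<C\le T$, take the least $\ell\ge0$ with $C-d\le(r-1)\beta^\ell$ and round $C$ up to a multiple $t$ of $\beta^\ell$. Then $t\in\mathcal D(d)$ and
$$t-d\le\Big(1+\frac{\beta}{r-1}\Big)(C-d)\le\alpha(C-d).$$
Hence some feasible choice of machines and deadlines $t_j\in\mathcal D(d_j)$ has $\sum_jw_j(t_j-d_j)\le\alpha\,OPT$.

Sort the jobs by due date. An arc entering layer $j$ chooses a machine and a deadline $t_j\in\mathcal D(d_j)$, at cost $w_j(t_j-d_j)$. A node of layer $j$ records, for each machine and each $t\in\mathcal D(d_j)$, the total length of its jobs among $1,\dots,j$ with deadline at most $t$. We keep the node only if each such length is at most $t$.

Every earlier deadline that exceeds $d_j$ belongs to $\mathcal D(d_j)$. So the node determines these lengths for all $t\ge d_j$, and later jobs do not change them for $t<d_j$. The paths are therefore exactly the feasible choices. For the formulation, send a unit flow and let $\tau_j$ be the flow-weighted average of $(t_j-d_j)/\alpha$. □

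## 3 A hard instance on three machines

A *$(k,N)$-system* consists of integers $a_c(l,r)\in[0,N]$ and $b_c\in[0,kN]$, for lists $l\in[k]$, ranks $r\in[N]$ and $c\in[k-1]$. A *selection* is a vector $(r_1,\dots,r_k)\in[N]^k$ with $\sum_lr_l=N$. It is *feasible* if
$$\sum_{l=1}^k a_c(l,r_l)\le b_c\qquad(c\in[k-1]).\tag{1}$$
Put $a_0=a_k=0$ and $b_0=b_k=0$. Throughout this section, $k\ge2$ and $q\ge2$ are integers and $N\ge q^{k^2}$.

We encode such a system so that the encoding survives a cost increase by a factor of about $q/k^2$. Machine 1 receives a few tardy jobs and checks (1), each inequality on its own time scale. Machines 2 and 3 ensure that all inequalities see the same selection.

The difficulty is that an approximate schedule can afford many additional tardy jobs, so the due dates on machines 2 and 3 count jobs only up to an error. A constant number of equations on the final loads will remove this error in all lists at once.

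### 3.1 An auxiliary instance

Define
$$B=4k^2N^2,\qquad H=kBN^2,\qquad P=kBN(N+1)/2,\qquad Q=2kq^k+1,$$
and let $D_0=0$ and $D_c=2kHq^c$ for $c\in[k]$. The auxiliary instance has three machines and the jobs below, for $l,c\in[k]$ and $r\in[N]$. *Hard* jobs must be on time.

| Job | Length | Due date | Weight |
|---|---|---|---|
| item $(l,r,c)$ | $B+a_c(l,r)-a_{c-1}(l,r)$ | $(2l-1)H$ | $q^{k-c}$ |
| selector $(l,r)$ | $kB(N-r+1)$ | $(2l-1)H$ | hard |
| blocker $(1,c)$ | $D_c-D_{c-1}-kB-b_c+b_{c-1}$ | $D_c$ | hard |
| blocker $(2,l)$ | $2H-kBN$ | $2lH$ | hard |
| blocker $(3,l)$ | $2H-P+kB$ | $2lH$ | hard |

All lengths are positive. We call $c$ the *type* of item $(l,r,c)$. The $k$ items with given $l$ and $r$ have total length $kB$. Any set of $u$ items has total length within $B/4$ of $uB$.

The *standard assignment* of a selection is as follows.

- Machine 1 gets the blockers $(1,c)$ and the items $(l,r_l,c)$.
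- Machine 2 gets the blockers $(2,l)$, the selectors $(l,r_l)$ and the items $(l,r,c)$ with $r<r_l$.
- Machine 3 gets all other jobs.

The items and selectors of each list then have total length $kBN\le H$ on machine 2 and $P-kB\le H$ on machine 3. The three machine loads are $D_k$, $2kH$ and $2kH$.

We also attach eight integer labels to each job. A label is zero where it is not specified.

- For $i=1,2,3$, $g_i=1$ on the blockers $(i,\cdot)$.
- On selector $(l,r)$, $g_4=1$, $g_5=Q^l$, $g_6=r$, $g_7=-k(r-1)Q^l$ and $g_8=-kr(r-1)/2$.
- On item $(l,r,c)$, $g_7=Q^l$ and $g_8=r$.

In a standard assignment, the label totals on machines 1 and 2 are
$$\Big(k,0,0,0,0,0,k\sum_lQ^l,kN\Big)\quad\text{and}\quad\Big(0,k,0,k,\sum_lQ^l,N,0,0\Big).\tag{2}$$
They do not depend on the selection. A schedule is *balanced* if it has the totals (2).

**Lemma 1** *For a feasible selection, the standard assignment can be sequenced without idle time so that each item $(l,r_l,c)$ costs at most $2D_k/q$ and all other jobs are on time.*

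*Proof* On machines 2 and 3, process the items and selectors of list $l$ and then the blocker with index $l$, for $l=1,\dots,k$. All these jobs are on time.

On machine 1, process the items of type $c$ and then blocker $(1,c)$, for $c=1,\dots,k$. This blocker completes at $D_c+\sum_la_c(l,r_l)-b_c\le D_c$. The items of type $c$ complete by $D_{c-1}+k(B+N)\le2D_c/q$, and their weight is $q^{k-c}$. □

**Lemma 2** *Suppose that a balanced schedule has all hard jobs on time and cost at most $D_k/2$. Then it uses the standard assignment of a feasible selection, and each item $(l,r_l,k)$ has tardiness at least $D_k/(2q)$.*

*Proof* We repeatedly use the fact that $\sum_le_lQ^l=0$, with integers $|e_l|<Q$, forces every $e_l$ to be zero.

Labels $g_1,g_2,g_3$ put each blocker on its intended machine. By $g_4$ and $g_5$, machine 1 has no selector and machine 2 has exactly one selector $(l,r_l)$ of each list. By $g_6$, $(r_1,\dots,r_k)$ is a selection.

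An item of type $c$ that completes after $D_c$ has tardiness above $D_c-2kH\ge D_c/2$, and so costs more than $D_k/2$. Hence machine 1 finishes by $D_c$ its first $c$ blockers and its items of type at most $c$. It follows that
$$\text{the items of type at most }c\text{ on machine 1 have total length at most }ckB+b_c.\tag{3}$$
For $c=k$, this shows that machine 1 has at most $k^2<Q$ items. By $g_7$, it has exactly $k$ items of each list.

Let machine 2 have $k(r_l-1)+e_l$ items of list $l$. Machine 3 then has $k(N-r_l)-e_l$ of them. Fix $l$, and put $y=e_1+\dots+e_l$ and $u=k\sum_{l'\le l}(r_{l'}-1)$. The hard jobs due by $2lH$ on machine 2 leave exactly $uB$ time units before $2lH$, which is room for at most $u$ items. That machine has $u+y$ items due by $(2l-1)H$. If $y>0$, at least $y$ of them are tardy by more than $H$, so $y\le D_k/(2H)=kq^k$.

The same argument on machine 3, with $u=k\sum_{l'\le l}(N-r_{l'})$, gives $-y\le kq^k$. Thus $|e_l|\le2kq^k<Q$ for all $l$. Label $g_7$ on machine 2 gives $\sum_le_lQ^l=0$, so every $e_l$ is zero.

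Now the $k(r_l-1)$ items of list $l$ on machine 2 have total rank at least $kr_l(r_l-1)/2$. Equality holds only if they are the items of rank below $r_l$. Label $g_8$ on machine 2 forces equality in every list.

The $k$ items of list $l$ on machine 1 therefore have rank at least $r_l$. By $g_8$, the total rank on machine 1 is $kN=k\sum_lr_l$. So these items are exactly $(l,r_l,1),\dots,(l,r_l,k)$. The assignment is standard, and (3) becomes (1).

Finally, the first $k-1$ blockers and the items of type below $k$ leave at most $b_{k-1}<B-N$ time units before $D_{k-1}$ on machine 1. Each item $(l,r_l,k)$ thus completes after $D_{k-1}$. Its tardiness is at least $D_{k-1}-2kH\ge D_k/(2q)$. □

### 3.2 Removing the side constraints

The labels can be stored in low-order digits of the processing times, as is usual in reductions to packing problems (see [4]). Since there are only eight labels, all numbers remain polynomial in $N$.

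**Proposition 2** *Fix $m\ge3$. There is a constant $\kappa$ with the following property. Given $k,q\ge2$ and a $(k,N)$-system with $N\ge q^{k^2}$, one can build in time $N^{O(1)}$ a number $Z>0$ and an instance of $Pm||\sum w_jT_j$ that contains jobs $(l,r,c)$, has $N\le n\le T\le N^\kappa$ and $W\le T$, and satisfies:*

*(i) For every feasible selection, there is a schedule in which each of the $k^2$ jobs $(l,r_l,c)$ costs at most $Z$ and all other jobs are on time.*

*(ii) For every schedule of cost at most $qZ/8$, there is a feasible selection such that each job $(l,r_l,k)$ costs at least $Z/8$.*

*Proof* Let $\Gamma=1+\max_i\sum_j|g_i(j)|$, $M=4\Gamma^8$ and $\epsilon_j=\sum_{i=1}^8g_i(j)\Gamma^{i-1}$. Then $\sum_j|\epsilon_j|<M/4$. An auxiliary job with length $p'_j$ and due date $d'_j$ receives
$$p_j=Mp'_j+\epsilon_j,\qquad d_j=Md'_j+M/4.$$
Items keep their weights, and hard jobs get weight $MD_k$.

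In a sequence without idle time, a job with auxiliary lateness $L$ has new lateness in $(ML-M/2,\,ML)$. So its auxiliary tardiness $T'_j$ and its new tardiness $T_j$ satisfy
$$MT'_j/2\le T_j\le MT'_j.\tag{4}$$

Let $A_i$ be the new load of machine $i$ in a standard assignment, with $A_i=0$ for $i>3$. It does not depend on the selection, and $A_i<MD_k+M/4$. Put $\Theta=3MD_k$. For each $i\in[m]$, add a *closing job* with length $\Theta-A_i>\Theta/2$, due date $\Theta$ and weight $MD_k$. Then $T=m\Theta$.

Set $Z=2MD_k/q$. The size bounds follow from $Q^k\le q^{3k^2}\le N^3$. Part (i) follows from Lemma 1 and (4), with the closing jobs placed last.

For (ii), take a schedule of cost at most $qZ/8=MD_k/4$. All hard jobs are on time, and no job completes after $\Theta$. So every machine has load exactly $\Theta$ and contains exactly one closing job. Number the machines by their closing jobs. The other jobs on machine $i$ have total length $A_i$.

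Let $\Delta_1,\dots,\Delta_8$ be the differences between the label totals on one machine and their standard values. Then $|\Delta_i|<\Gamma$ and $\sum_i\Delta_i\Gamma^{i-1}\equiv0\pmod{\Gamma^8}$, so all differences are zero.

Delete the closing jobs and remove the resulting idle time. This increases no tardiness. By (4), the sequences form a balanced auxiliary schedule with hard jobs on time and cost at most $D_k/2$. Lemma 2 and (4) give a feasible selection whose jobs $(l,r_l,k)$ each cost at least $MD_k/(4q)=Z/8$. □

We apply this construction to equations, by way of the following observation.

**Lemma 3** *Suppose that one entry must be chosen from each of at most $k-1$ nonempty lists, each with at most $N/k$ entries. Suppose that the choice is subject to at most $(k-1)/2$ equations, each prescribing the sum of numbers attached to the chosen entries, with all data in $\{0,\dots,N\}$. Then there is a $(k,N)$-system in which the ranks of these lists are copies of their entries, every feasible selection gives a solution, and every solution arises in this way.*

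*Proof* Append copies of entries until each list has $N$ of them. Add lists whose numbers are all zero until there are $k$ lists. Replace each equation $\sum_lu_l=v$ by $\sum_lu_l\le v$ and $\sum_l(N-u_l)\le kN-v$, and add trivial inequalities as needed. A solution can be represented by ranks at most $N/k$ in the first $k-1$ lists. The last list then completes the rank sum to $N$. □

## 4 Lower bounds for three or more machines

### 4.1 Running time

An algorithm has *ratio* $\alpha$ if it outputs a number $LB$ with $LB\le OPT\le\alpha\,LB$. This includes both bounding procedures and approximation algorithms.

By the sparsification lemma [10], ETH implies that for some $\eta>0$, 3-SAT formulas with at most $\nu$ variables and $\nu$ clauses cannot be decided in time $O(2^{\eta\nu})$.

**Theorem 1** *Fix $m\ge3$ and assume ETH. The following statements hold for $Pm||\sum w_jT_j$, even when $W\le T$.*

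*(a) There is $c>0$ such that, for all sufficiently small $\delta>0$, no algorithm has ratio $O(T^\delta)$ and running time $O(T^{c/\sqrt\delta})$.*

*(b) No algorithm has ratio $(\log T)^{O(1)}$ and running time $T^{o(\sqrt{\log T/\log\log T})}$.*

*Proof* Write a formula as equations in binary unknowns. Use $z+\bar z=1$ for each variable. For each clause, require its literals and two new unknowns to sum to 3. After adjusting $\eta$, systems of this form with at most $\nu$ unknowns and $\nu$ equations cannot be decided in time $O(2^{\eta\nu})$.

Split the unknowns into $h$ groups, and also the equations, with at most $\lceil\nu/h\rceil$ members per group. The assignments to each group of unknowns form a list. Combine each group of equations into one, with multipliers $1,6,6^2,\dots$. No carry occurs, since each left-hand side is at most 5.

Apply Lemma 3 and Proposition 2 with
$$k=2h+1,\qquad N=\max\{k\,6^{\lceil\nu/h\rceil},\,q^{k^2}\}.$$
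If the system is solvable, then $OPT\le k^2Z$. Otherwise $OPT>qZ/8$. Any ratio of at most $q/(8k^2)$ distinguishes the two cases.

For (a), take the largest $h$ with $\kappa\delta k^2\le1/2$, so that $h=\Theta(1/\sqrt\delta)$. Take $q=\lfloor(k\,6^{\lceil\nu/h\rceil})^{1/k^2}\rfloor$. As $\nu$ grows, $T^\delta\le N^{1/(2k^2)}=o(q)$. The total time is
$$N^{O(1)}+O(T^{c/\sqrt\delta})=2^{O((\sqrt\delta+c)\nu)},$$
which contradicts ETH when $c$ and $\delta$ are small.

For (b), let the ratio be $(\log T)^C$ with $C$ a positive integer. Take $q=\nu^{C+1}$ and $h=\lceil(\nu/\log\nu)^{1/3}\rceil$. Then $\log T=O(\nu^{2/3}\log^{1/3}\nu)$. For large $\nu$ the ratio is at most $\nu^C\le q/(8k^2)$, and the total time is $2^{o(\nu)}$. □

### 4.2 Formulation size

**Theorem 2** *Fix $m\ge3$. There are constants $c,h_0>0$ with the following property. For every $\alpha\ge1$ and every even $h\ge h_0$, there are processing times and due dates with $\log T=\Theta(h^2\log(\alpha h))$ for which every formulation with gap $\alpha$ has size at least $T^{ch}$.*

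Fixing $\alpha$ and letting $h$ grow gives size $T^{\Omega(\sqrt{\log T/\log\log T})}$. For $C\ge1$, fixing $h=\Theta(C)$ with $ch>C$ and letting $\alpha$ grow shows that size $T^C$ leaves a gap $T^{\Omega(1/C^2)}$.

The proof encodes an unsatisfiable parity system in the weights. Its analytic part follows the lifting method [7,13], using the factorization of Yannakakis [21], the parity functional of Grigoriev [9] and the partition into dense pieces of Göös, Pitassi and Watson [8]. We give it in full, relying on two published facts.

- There is $\varepsilon_0\in(0,1)$ such that, for every large even $h$, some 3-regular graph on $h$ vertices has $|\partial S|\ge\varepsilon_0|S|$ whenever $|S|\le h/2$. Here $\partial S$ is the set of edges leaving $S$ [3].
- A multilinear polynomial $\varphi$ of degree $d$ in independent uniform signs satisfies $\|\varphi\|_u\le(u-1)^{d/2}\|\varphi\|_2$ for $u\ge2$ [18, Theorem 9.21].

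Take such a graph, with edge set $E$. Let
$$k=3h+1,\qquad q=\lceil16\alpha k^2\rceil,\qquad s=q^{k^2},\qquad\rho=\lfloor\varepsilon_0h/5\rfloor\ge1.$$
Let $x\in[s]^E$, and let $y$ consist of one function $y_e:[s]\to\{\pm1\}$ for each edge. Expectations are over independent uniform $x$ and $y$.

Put $z_e=y_e(x_e)$. For a vertex $v$ let $\chi_v=\prod_{e\ni v}z_e$, with the sign reversed at one fixed vertex. Then $\chi_S=\prod_{v\in S}\chi_v$ equals $\pm\prod_{e\in\partial S}z_e$. The product over all vertices is $-1$, so
$$V=\sum_v(1-\chi_v)/2\ge1.$$
Define
$$\mu=\frac1q+\sum_{|S|<h/2}\chi_S.$$

**Lemma 4** *For every set $X$ of vectors $x$ and every set $Y$ of tuples $y$,*
$$\mathbb E[\mu\,1_X1_Y]\ge-2^{2h+1}s^{-\rho/2}.$$

*Proof* We remove pieces from $X$ as long as the remainder has probability at least $s^{-\rho/2}$. Choose an inclusion-maximal $I\subseteq E$, possibly empty, for which some value of $x_I$ has probability at least $s^{-|I|/2}$ within the remainder. Remove the piece $X'$ of the remainder where $x_I$ has this value.

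Since $s^{-|I|}\ge\Pr[X']\ge s^{-(\rho+|I|)/2}$, we have $|I|\le\rho$. By maximality, if $J$ is nonempty and disjoint from $I$, every value of $x_J$ has probability below $s^{-|J|/2}$ within $X'$.

For each piece, split $Y$ into at most $2^\rho$ parts according to $z_I$. Discard the parts of probability below $s^{-\rho/2}$, and discard the last remainder of $X$. The discarded pairs have total probability at most $(1+2^\rho)s^{-\rho/2}$, and $|\mu|\le2^h$. It remains to show that $\mu$ has nonnegative mean on each retained set $X'\times Y'$.

First consider the sets $S$ with $|S|<h/2$ and $\partial S\subseteq I$. They have $|S|\le\rho/\varepsilon_0<h/4$, so they form a group under symmetric difference. For fixed $z$, the map $S\mapsto\chi_S$ is a character of this group. Its sum over the group is therefore nonnegative.

Every other term $\chi_S$ of $\mu$ equals $\pm\prod_{e\in J}z_e$ on $X'\times Y'$, with a fixed sign and $J=\partial S\setminus I\ne\emptyset$. The polynomial
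$$\varphi(y)=\mathbb E_{x\in X'}\prod_{e\in J}y_e(x_e)$$
has degree $|J|$. Its coefficients are the probabilities of the values of $x_J$, so $\|\varphi\|_2\le s^{-|J|/4}$.

Take $u=\rho\log s$, which satisfies $2\le u\le s^{1/4}$. Then $\|\varphi\|_u\le s^{-1/8}$, and Hölder's inequality gives
$$\big|\mathbb E[\varphi\mid Y']\big|\le\Pr[Y']^{-1/u}\|\varphi\|_u\le\sqrt2\,s^{-1/8}\le2^{-h}/q.$$
There are at most $2^h$ such terms, so the constant $1/q$ in $\mu$ compensates for all of them. □

*Proof of Theorem 2* Give each vertex the list of all $s^3$ assignments of values in $[s]$ to its three edges. For each edge, require the values $\xi,\xi'$ chosen at its two ends to satisfy $\xi+(s-\xi')=s$. The solutions correspond to the vectors $x$.

Apply Lemma 3 and Proposition 2 with $N=ks^3$, and let $w$ be the resulting weights. Then $s\le T\le s^{4\kappa}$, which gives the stated value of $\log T$.

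Given $y$, call an entry in the list of $v$ *bad* if it yields $\chi_v=-1$. Obtain $w^y$ from $w$ by multiplying the weight of job $(v,r,k)$ by $q+1$ whenever rank $r$ is a copy of a bad entry. Every feasible selection contains a bad entry. Since $w^y\ge w$, Proposition 2(ii) shows that a schedule of $w^y$-cost at most $qZ/8$ would contain a job of $w^y$-cost at least $(q+1)Z/8$. Hence $OPT(w^y)>qZ/8$, and a formulation with gap $\alpha$ satisfies
$$LP(w^y)\ge qZ/(8\alpha)\ge2k^2Z.\tag{5}$$

For each $x$, fix a feasible selection representing it. Let $\tau^x_j=Z/w_j$ for its $k^2$ jobs $(l,r_l,c)$, and let $\tau^x_j=0$ otherwise. Then $w^y\cdot\tau^x=Z(k^2+qV)$.

By Proposition 2(i), $\tau^x$ dominates the tardiness vector of a schedule. So the formulation has a feasible point whose $\tau$-part $\hat\tau^x$ satisfies $\hat\tau^x\le\tau^x$. Otherwise a separating hyperplane would give weights $w'\ge0$ with $LP(w')>OPT(w')$.

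Put $F=qV-k^2$. Then
$$ZF=w^y\cdot(\tau^x-\hat\tau^x)+\big(w^y\cdot\hat\tau^x-LP(w^y)\big)+\big(LP(w^y)-2k^2Z\big).$$
By duality, the middle term is a sum over the inequalities of a nonnegative multiplier, depending on $y$, times a slack, depending on $x$. Let $\Phi$ be the size of the formulation. Using (5), $F$ is a sum of at most $\Phi+n+1$ products of a nonnegative function of $x$ and a nonnegative function of $y$.

Each product is at most $F\le qh$, so it is $qh$ times an average of functions $1_X1_Y$. Lemma 4 gives
$$\mathbb E[\mu F]\ge-(\Phi+n+1)\,qh\,2^{2h+1}s^{-\rho/2}.\tag{6}$$

On the other hand, the graph is connected, so $\mathbb E[\chi_S]=0$ for every nonempty proper vertex set $S$. With $\mu_0=\mu-1/q$, it follows that $\mathbb E[\mu_0]=\mathbb E[\mu_0\chi_v]=1$ for every $v$. Thus $\mathbb E[\mu_0V]=0$ and
$$\mathbb E[\mu F]\le h-k^2\le-1.$$
Together with (6), this gives $\Phi+n+1\ge s^{\rho/2-1}$. Since $n\le T\le s^{4\kappa}$ and $\rho=\Theta(h)$, the theorem follows. □

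## 5 An algorithm for two machines

The instance of Sect. 3 spreads many similar jobs over two machines while a third machine receives very few of them. When $m=2$, a large group of similar jobs has only two possible behaviors.

- Nearly all of them go to one machine. We can then count them on that machine and postpone their exact assignment.
- Both machines receive many. We can then create slack on both by making a few more jobs tardy.

The algorithm tracks these two cases with a small state.

### 5.1 Cells, budgets and blocks

Let $\Lambda=\lceil\log(2TW)\rceil+1$. Let $K$ be the least integer with $\Lambda^K>T$, and put $R=2K+4$. Note that $K\le\Lambda$ and $\Lambda^K\le\Lambda T$.

Fix a shift $s\in\{0,\dots,\Lambda^K-1\}$. For $0\le\ell<K$, partition $\{0,\dots,T\}$ into *cells* of level $\ell$ according to the value of $\lfloor(t+s)/\Lambda^\ell\rfloor$. The whole set is the only cell of level $K$. The cells form a tree, and $I_\ell(t)$ denotes the cell of level $\ell$ containing $t$.

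Job $j$ is *due* at time $t$ if $d_j\le t$. Its *ring* at that time is the least $\ell$ with $d_j\in I_\ell(t)$. In a given schedule, it is *pending* at $t$ if $d_j\le t<C_j$.

A *budget* gives each cell $I$ a value $U_I\in\{0,1,2,4,\dots,2^\Lambda\}$ that is at least the value of its parent. We write $U_\ell$ for $U_{I_\ell(t)}$ when $t$ is clear. The *price* of the budget is $\sum_{t=0}^T\sum_{\ell=0}^KU_{I_\ell(t)}$. It *covers* a schedule if, for all $t$ and $\ell$, the pending jobs of ring $\ell$ have total weight at most $U_\ell$.

**Lemma 5** *For some shift, an optimal schedule is covered by a budget of price $O(K^2\Lambda)\,OPT$.*

*Proof* Take an optimal schedule without idle time. For a tardy job $j$, let $I(j)$ be the lowest cell containing $d_j$ and $C_j-1$. Let $U_I$ be the total weight of the jobs for which $I(j)$ is $I$ or an ancestor of $I$, rounded up to a power of two if it is positive. This budget covers the schedule, and its price is at most $2(K+1)\sum_jw_j|I(j)|$.

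Under a uniform shift, $I(j)$ has level $\ell+1$ with probability at most $T_j/\Lambda^\ell$. So $\mathbb E|I(j)|\le1+K\Lambda T_j\le(K\Lambda+1)T_j$. □

Divide the jobs into at most $\Lambda^2$ *classes* by the conditions $\bar p\le p_j<2\bar p$ and $\bar w\le w_j<2\bar w$, where $\bar p$ and $\bar w$ are powers of two. The *efficiency* of a class is $e=\bar p/\bar w$. The processing times themselves are not rounded.

A *block* at time $t$ is the set of all due jobs with a given class and ring $\ell$, ordered by job index. Its *quota* is $k(B)=\lfloor U_\ell/\bar w\rfloor$. Each block at time $t$ is contained in a block at time $t+1$ whose quota is no larger.

Given a budget and an assignment of jobs to machines, a due job is *excused* at $t$ if it is among the first $3Rk(B)$ jobs of its block $B$ on its own machine.

**Lemma 6** *Suppose that, for each $t\le T$ and each machine, the jobs of that machine that are due and not excused at $t$ have total length at most $t$. Then the assignment can be sequenced at a cost of at most $12R\Lambda^2$ times the price.*

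*Proof* Blocks only merge and quotas only decrease, so a due job that is not excused is never excused later. Give job $j$ as deadline the first time $t\ge d_j$ at which it is not excused, or $T+1$ if there is none. By hypothesis, all deadlines can be met.

The cost is then at most the sum over $t$ of the weight excused at $t$. A block of ring $\ell$ contributes at most $2\cdot3Rk(B)\cdot2\bar w\le12RU_\ell$, and each ring has at most $\Lambda^2$ blocks. □

### 5.2 The dynamic program

We sweep through $t=0,\dots,T$. The state contains the loads $L_1,L_2$ of the jobs assigned so far. For each level $\ell$ it also contains:

- the budget value $U_\ell$;
- a *threshold* $\theta_\ell$, which is zero or an efficiency;
- a *leader* $\lambda_\ell\in\{1,2\}$;
- two *credits* $\gamma_{\ell1}$ and $\gamma_{\ell2}$.

A block of ring $\ell$ is *held* if some $\ell'\ge\ell$ has $\bar w\le U_{\ell'}$ and $e>\theta_{\ell'}$. Its *side* is $\lambda_{\ell'}$ for the least such $\ell'$. Its *tail* consists of its jobs after the first $3Rk(B)$. A held block has positive quota. After each time step, the assigned jobs are exactly the due jobs outside held blocks.

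**Algorithm 1** *A run of the sweep*

Start with zero loads and credits. For $t=0,\dots,T$:

1. Choose values $U_0\ge\dots\ge U_K$, thresholds and leaders. A cell that continues from $t-1$ keeps its budget value and its credits. A new cell starts with zero credits. Reject if an assigned job becomes held. Also reject if a held block of time $t-1$ with nonempty tail now lies in a held block with a different side.
2. Choose a machine for every due job that is neither held nor assigned, and update the loads. If these jobs include a held block $B$ of time $t-1$ with nonempty tail, reject unless fewer than $Rk(B)$ of its jobs go to the machine opposite its side.
3. Consider each block of time $t$, say of ring $\ell$, each machine $i$, and each $\ell'\ge\ell$ with $\bar w\le U_{\ell'}$. If Step 2 put at least $RU_{\ell'}/\bar w$ jobs of the block on $i$, replace $\gamma_{\ell'i}$ by $\max\{\gamma_{\ell'i},RU_{\ell'}e\}$.
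4. Let $S_i$ be the total length of the tails of held blocks with side $i$. Reject unless
$$L_i+S_i\le t+\max_\ell\gamma_{\ell i}\qquad(i=1,2).\tag{7}$$

Finally, assign the blocks still held, subject to the test of Step 2.

A run that is never rejected is *accepted*. It defines a budget and an assignment.

**Lemma 7** *The budget and the assignment of an accepted run satisfy the hypothesis of Lemma 6.*

*Proof* Fix $t$ and a machine $i$. In a held block $B$, the jobs outside the tail are excused on either machine.

If the tail is nonempty, $B$ remains inside held blocks with nonempty tails and the same side until it is assigned. By Step 2, and since quotas decrease, fewer than $Rk(B)$ of its jobs end up opposite that side. These jobs are excused too. So the held jobs on $i$ that are not excused have total length at most $S_i$.

A positive credit $\gamma_{\ell i}=RU_\ell e$ was created by at least $RU_\ell/\bar w$ jobs of one block placed on $i$. At time $t$ they lie in an assigned block of ring at most $\ell$, whose quota is at least $U_\ell/\bar w$. That block has at least $RU_\ell/\bar w$ excused jobs on $i$, of total length at least $\gamma_{\ell i}$.

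So the assigned jobs on $i$ that are not excused have total length at most $L_i-\max_\ell\gamma_{\ell i}$. Now apply (7). □

**Lemma 8** *If a budget covers a schedule, some accepted run uses that budget.*

*Proof* Use the assignment of the schedule. Call a block *$i$-heavy* if $k(B)\ge1$ and at least $Rk(B)$ of its jobs are on machine $i$. At time $t$, let $\theta_{\ell i}$ be the largest efficiency of an $i$-heavy block with ring at most $\ell$ and $\bar w\le U_\ell$, or zero if there is none. Choose
$$\theta_\ell=\min\{\theta_{\ell1},\theta_{\ell2}\},$$
and let $\lambda_\ell$ be a machine with the larger value.

*Steps 1 and 2.* An $i$-heavy block stays inside $i$-heavy blocks as long as the quota is positive. Hence $\theta_{\ell i}$ does not decrease while $t$ stays in one cell of level $\ell$. A job is held exactly when some cell containing both $d_j$ and $t$ has budget value at least $\bar w$ and threshold below $e$. So an assigned job never becomes held.

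If a held block is $i$-heavy, then $\theta_{\ell'i}\ge e>\theta_{\ell'}$ at the level that defines its side. Its side is therefore $i$. A held block with nonempty tail is heavy on some machine. It is thus heavy on its side and not heavy on the other machine, and it keeps its side while it is held. Steps 1 and 2 never reject.

*Step 4.* Fix $t$ and $i$. Define the *surplus* of a held block as the total length of its nonpending jobs on $i$, minus the length of its tail if its side is $i$. The due, nonpending jobs on $i$ are complete by time $t$. Therefore
$$L_i+S_i\le t+(\text{length of the assigned pending jobs})-(\text{total surplus}).\tag{8}$$

A block $B$ has at most $k(B)$ pending jobs. If $B$ is held with side $i$ and nonempty tail, its surplus equals the length of its first $3Rk(B)$ jobs, minus the length of its jobs on the other machine, minus the length of its pending jobs on $i$. This is at least
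$$3Rk(B)\bar p-2Rk(B)\bar p-2k(B)\bar p=(R-2)k(B)\bar p.$$
For any other held block no tail is subtracted. So every surplus is nonnegative, and every held $i$-heavy block has surplus at least $(R-2)k(B)\bar p$.

An assigned pending job of ring $\ell$ has $\bar w\le U_\ell$ and is not held. So $e\le\theta_\ell$, and $p_j\le2\theta_\ell w_j$. Now choose $\ell$ to maximize $\theta_\ell U_\ell$, and write $I=I_\ell(t)$ and $\theta=\theta_\ell$. Summing over the rings, the assigned pending jobs have total length at most
$$2(K+1)\theta U_I=(R-2)\theta U_I.$$
By (8), it suffices to find a surplus or a credit on $i$ of at least this amount. We may assume $\theta>0$.

Let $t_0\le t$ be the first time in $I$ with $\theta_{\ell i}\ge\theta$. At $t_0$ there is an $i$-heavy block $B_0$ of ring at most $\ell$ with $e\ge\theta$ and $\bar w\le U_I$. It has at least $RU_I/\bar w$ jobs on $i$.

Before $t_0$ the threshold of $I$ was below $\theta$, so no job of $B_0$ was assigned before $t_0$. From $t_0$ to $t$, the set $B_0$ lies in a single $i$-heavy block of ring at most $\ell$, with quota at least $U_I/\bar w$. There are two cases.

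- This block is held at $t$. Its surplus is then at least $(R-2)U_Ie$.
- All of $B_0$ was assigned in one time step between $t_0$ and $t$. Step 3 then gave $\gamma_{\ell i}\ge RU_Ie$, and this credit is kept throughout $I$.

In both cases (7) holds. □

**Theorem 3** *For $P2||\sum w_jT_j$, a schedule of cost $O(\log^6(2TW))\,OPT$ can be found in time polynomial in $T$ and $\log W$.*

*Proof* Each budget value, threshold and credit has $O(\Lambda)$ possible values. The number of states, including $t$ and the two loads, is thus at most $(T+1)^3\Lambda^{O(K)}=(\Lambda T)^{O(1)}$. The state determines the blocks, their sides and tails, and the set of assigned jobs.

To carry out Steps 2 and 3, visit the blocks of time $t$ one at a time. Within each, visit its constituent blocks of time $t-1$ one at a time, and assign the jobs one at a time. The jobs with $d_j=t$ form blocks of ring 0 and are handled directly. Besides the old and new states, this needs only a constant number of counters bounded by $n$.

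The accepted runs are therefore the source-sink paths of an acyclic network of size $(\Lambda T)^{O(1)}$. Charge $\sum_\ell U_\ell$ at each execution of Step 1, so that the length of a path is the price of its budget.

Compute a shortest path for each of the at most $\Lambda T$ shifts. By Lemmas 5 and 8, the best one has price $O(K^2\Lambda)\,OPT$. By Lemmas 6 and 7, it yields a schedule of cost $O(K^3\Lambda^3)\,OPT=O(\Lambda^6)\,OPT$. □

## 6 Conclusions

The worst-case power of pseudo-polynomial methods for weighted tardiness depends on the number of machines. One machine admits a constant ratio [5], and two machines admit a polylogarithmic ratio. With three or more machines the ratio is a power of the horizon. This last statement is unconditional for weight-independent formulations and holds under ETH for all algorithms.

In particular, under ETH and for $m\ge3$, no combination of cuts, dominance rules and variable fixing can give the arc-time-indexed bound a constant guarantee in pseudo-polynomial time. Our instances have widely spread weights and processing times, so they do not conflict with the small gaps observed on benchmarks in [19].

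Two questions remain open. For $m\ge3$ and constant ratio, the exponent of $T$ lies between about $\sqrt{\log T/\log\log T}$ and $\log T$, and we have not determined it. For $m=2$, we do not know whether a constant ratio is possible in pseudo-polynomial time. The network of Sect. 5 depends on the weights, so the corresponding question for formulations is also open.
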